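# Near-Minimax Online Decision Making with Costly Observations in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who pays for information must learn both what to observe and how to act. Existing regret bounds for this problem grow with $\Psi_{\rm tot}$, the number of possible outcomes of at most $m$ observations. This paper shows that the right parameter is the dimension $d$ of the space spanned by the indicators of these outcomes, which can be smaller by a factor exponential in $m$. We give two algorithms, Sim-EOS for simultaneous observations and Seq-EOS for sequential ones. With $A$ actions and $T$ rounds, both have regret $\tilde O(\sqrt{AdT})$ with high probability, even if an adaptive adversary chooses the states and the rewards. For $A\ge3$ and polynomially large $T$, we prove lower bounds that match up to logarithmic factors, for every $m$ and all alphabet sizes. For simultaneous observations, the lower bound already holds in the i.i.d. model.

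## 1 Introduction

Before treating a patient, a physician decides which tests are worth their price. Atan and van der Schaar (2016) modelled such decisions as a contextual multi-armed bandit with costly observations (CMAB-CO). Their main theorem assumes i.i.d. data and bounds the regret of their Sim-OOS algorithm by

$$O\Big(\big(\sqrt A+\sqrt{|\mathcal P_{\le m}|}\big)\sqrt{\Psi_{\rm tot}T\log(T/\delta)}\Big),\tag{1}$$

where $\mathcal P_{\le m}$ is the family of sets of at most $m$ observations. Later results for Markov decision processes (MDPs) and game trees lower this to $\tilde O(\sqrt{A\Psi_{\rm tot}T})$.

These methods learn the reward of each partial outcome separately. However, all partial outcomes are views of the same patient, so their probabilities and rewards satisfy many linear relations. Two difficulties stand in the way of using these relations. Actions depend on what was observed, so pooling rewards across observation sets introduces bias. Treating whole policies as arms of a linear bandit avoids the bias, but pays for the logarithm of the number of policies, which cancels the gain.

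We overcome both difficulties with a single growing ellipsoid. It supplies the weights of an unbiased regression, a separate learning rate for each outcome–action pair, and an exploration bonus. The contributions are:

1. We replace $\Psi_{\rm tot}=\sum_{|I|\le m}\prod_{i\in I}X_i$ by $d=\sum_{|I|\le m}\prod_{i\in I}(X_i-1)$, where $X_i$ is the number of states of observation $i$. The regret is $\tilde O(\sqrt{AdT})$ for simultaneous and for sequential observations, with no lower-order term.
2. We remove the i.i.d. assumption on both states and rewards.
3. We prove lower bounds that determine the minimax regret up to logarithms, in both adversarial models and in the i.i.d. model of (1).

The second point matters when a patient population drifts, or when the users of a recommender system react to earlier recommendations.

## 2 Related Work

The results draw on three lines of research.

### 2.1 MAB Literature

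Ghoorchian et al. (2023) extend CMAB-CO to piecewise stationary rewards and costs. They keep a fixed state distribution and one reward estimate per partial state and action.

For adversarial linear bandits with $k$ arms in dimension $n$, Zimmert and Lattimore (2022) prove a high-probability bound of $O(\sqrt{nT\log(kT)})$. In our problem $\log k$ can exceed $2^m\log A$. We borrow their idea of a bias term controlled by a log-determinant potential, which is related to the changing learning rates of Lee et al. (2020). We also use least-squares loss estimates (Dani et al., 2008) and a second-order correction (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014). Our regression weights are a monotone, one-sided version of $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015).

The lower bounds use the change of measure of Auer et al. (2002) and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Kong et al. (2020) study the related task of estimating the optimal value of a contextual bandit.

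### 2.2 MDP Literature

In the i.i.d. model, simultaneous CMAB-CO is a two-stage MDP. Minimax algorithms for tabular MDPs (Azar et al., 2017) therefore give the leading term $\tilde O(\sqrt{A\Psi_{\rm tot}T})$.

The problem is also an imperfect-information game of depth two. The Balanced FTRL algorithm of Fiegel et al. (2023), which refines Bai et al. (2022), then gives

$$O\big(\sqrt{A\Psi_{\rm tot}T\log(A\Psi_{\rm tot}/\delta)}\big)\tag{2}$$

against an adversary. This is the strongest earlier guarantee that we know. It is essentially optimal for general game trees, so an improvement must use the overlap between observation sets. Those papers also use weighted entropies as regularizers. Mirror descent over flows appears in Zimin and Neu (2013).

### 2.3 Budgeted Learning

Cesa-Bianchi et al. (2011) and Zolghadr et al. (2013) study prediction with limited or costly features, and Odeh et al. (2026) add a global budget. In these models an observed label determines the loss of every prediction. Here only the reward of the chosen action is seen. Representing decision trees by low-degree polynomials is classical (see Linial et al., 1993).

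## 3 Adversarial Contextual Bandits with Costly Observations

### 3.1 Problem Formulation

There are $D$ observations (medical tests), $A\ge2$ actions (treatments), a budget $1\le m\le D$ and a known horizon $T\ge 2$. Observation $i$ has a known cost $c_i\in[0,1]$ and a state in $\{0,\dots,X_i-1\}$, where $X_i\ge2$.

A *state vector* $\phi$ assigns a state to every observation. A *partial state* $\psi$ assigns states to a set $\operatorname{dom}(\psi)$ of at most $m$ observations, and it costs $c(\psi)=\sum_{i\in\operatorname{dom}(\psi)}c_i$. We write $\phi\sim\psi$ if the two agree on $\operatorname{dom}(\psi)$. Round $t$ proceeds as follows.

1. The environment secretly chooses $\phi_t$ and rewards $r_t\in[0,1]^A$. The choice may be random and may depend on all earlier rounds.
2. The decision-maker selects at most $m$ observations, sees the corresponding partial state $\psi_t$, and pays $c(\psi_t)$.
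3. She takes an action $a_t$ and sees $r_t(a_t)$.

A *policy* $\pi$ consists of an observation set and an action for each of its outcomes. Let $G_t(\pi)$ be its reward minus its cost in round $t$. As in (1), the reward multiplier $\beta$ equals one; larger values amount to rescaling the costs. The regret is

$$\operatorname{Reg}_T=\max_\pi\sum_{t=1}^TG_t(\pi)-\sum_{t=1}^T\big(r_t(a_t)-c(\psi_t)\big).$$

When the pairs $(\phi_t,r_t)$ are i.i.d., let $\overline{\operatorname{Reg}}_T$ be the same expression with $T\max_\pi\mathbb E\,G_1(\pi)$ as its first term. This is the regret bounded in (1).

Call a partial state *clean* if none of its observed states is $0$. A set $I$ has $n_I=\prod_{i\in I}(X_i-1)$ clean outcomes, so the number of clean partial states is

$$d=\sum_{|I|\le m}n_I,\qquad\text{and}\qquad 2^m\le d\le\Psi_{\rm tot}\le2^md.$$

### 3.2 Simultaneous Ellipsoidal Observation Selection (Sim-EOS) Algorithm

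An observation set that costs more than $1$ is worse than the empty set in every round, so we discard such sets. A *leaf* is a pair $e=(\psi,a)$ whose observation set remains. Let $N\le A\Psi_{\rm tot}$ be the number of leaves.

Identify each policy with the $0/1$ vector of its leaves, and let $\mathcal K$ be the convex hull of these vectors. Thus $\mathcal K$ consists of the $\mu\ge0$ with $\sum_a\mu(\psi,a)=q(\operatorname{dom}\psi)$ for some distribution $q$ on observation sets. With $\Gamma=2$, define

$$\ell_t(\psi,a)=\mathbf 1[\phi_t\sim\psi]\,\frac{1-r_t(a)+c(\psi)}{\Gamma}\in[0,1].\tag{3}$$

Exactly one leaf of each policy is consistent with $\phi_t$, so $G_t(\pi)=1-\Gamma\langle\pi,\ell_t\rangle$.

**The loss space.** Substitute $\mathbf 1[\phi[i]=0]=1-\sum_{x\ne0}\mathbf 1[\phi[i]=x]$ into $\mathbf 1[\phi\sim\psi]$ and expand. This gives known coefficients $z_\chi(\psi)$ such that

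$$\mathbf 1[\phi\sim\psi]=\sum_{\chi\text{ clean}}z_\chi(\psi)\,\mathbf 1[\phi\sim\chi]\qquad\text{for all }\phi.$$

Hence every $\ell_t$ lies in the span of the $Ad$ vectors $(z_\chi(\psi)\mathbf 1[a=a'])_{\psi,a}$ and the $d$ vectors $(z_\chi(\psi)c(\psi))_{\psi,a}$. This span has dimension $n\le(A+1)d$. Take a matrix whose columns form an orthonormal basis of it, and let $x_e\in\mathbb R^n$ be its rows. Then

$$\ell_t(e)=x_e^\top\vartheta_t\ \text{ for some }\vartheta_t,\qquad\sum_ex_ex_e^\top=I_n,\qquad0<\|x_e\|\le1.\tag{4}$$

No row vanishes, because every $\psi$ has a nonzero coefficient $z_\chi(\psi)$.

**The update.** Choose one policy containing each leaf, and let $\mu_0$ be the average of these $N$ policies. Put $\mathcal K_0=(1-1/T)\mathcal K+\mu_0/T$. All coordinates of points of $\mathcal K_0$ lie in $[1/(NT),1]$. For weights $w$, define

$$\mathsf B_w(u,\mu)=\sum_ew(e)\Big(u(e)\log\frac{u(e)}{\mu(e)}-u(e)+\mu(e)\Big),$$

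$$\operatorname{Step}_w(\mu,g)=\arg\min_{u\in\mathcal K_0}\ \langle u,g\rangle+\mathsf B_w(u,\mu).$$

The parameters are

$$\Lambda=\log(NT),\quad\Lambda_\delta=\log(NT/\delta),\quad b=9\Lambda_\delta,\quad\kappa=2/b,\quad\eta=\min\Big\{\tfrac16,\ 7\sqrt{n\Lambda\Lambda_\delta/T}\Big\}.$$

**Algorithm 1 (Sim-EOS).** Initialize $\mu=\mu_0$ and $M=I_n/N^2$. Throughout, $w$ and $V$ denote the current values of

$$w(e)=\sqrt{x_e^\top Mx_e},\qquad V=\sum_e\frac{\mu(e)}{w(e)}\,x_ex_e^\top.$$

For $t=1,\dots,T$:

1. *Enlarge.* While some $v$ satisfies $v^\top Vv<v^\top M^{-1}v=1$, do the following. Replace $M$ by $M+\kappa vv^\top$, and let $h$ be the resulting increase of $w$. Then replace $\mu$ by $\operatorname{Step}_w(\mu,-bh)$, using the new $w$.
2. *Play.* Follow a random policy with mean $\mu$. Observe $e_t=(\psi_t,a_t)$ and $y_t=\ell_t(e_t)$.
3. *Estimate.* Set
$$\tilde\ell_t(e)=y_t\,\frac{x_e^\top V^{-1}x_{e_t}}{w(e_t)},\qquad\hat\ell_t=\tilde\ell_t+\frac{y_t-\langle\mu,\tilde\ell_t\rangle}{\langle\mu,w\rangle}\,w.$$
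4. *Update.* Set $g_t(e)=\eta\hat\ell_t(e)-\eta^2\hat\ell_t(e)^2/w(e)$, and replace $\mu$ by $\operatorname{Step}_w(\mu,g_t)$.

An enlargement occurs when some direction is explored too little. Leaves aligned with that direction receive a bonus and a smaller learning rate. The bonus is cheap for the decision-maker because she rarely plays those leaves.

Lemma 2 shows that the whole run contains at most $108n\Lambda\Lambda_\delta$ enlargements. Each enlargement and each round requires linear algebra in dimension $n$ and one convex program of size polynomial in $A\Psi_{\rm tot}$.

### 3.3 Regret Bounds for the Sim-EOS Algorithm

Let

$$R_T=\sqrt{(A+1)\,d\,T\,\log(A\Psi_{\rm tot}T)\,\log(A\Psi_{\rm tot}T/\delta)}.$$

**Theorem 1.** *For every $0<\delta<1$ and every adaptive environment, with probability at least $1-\delta$,*

$$\operatorname{Reg}_T^{\text{Sim-EOS}}\le200\,R_T.$$

*In the i.i.d. model, $\overline{\operatorname{Reg}}_T\le202\,R_T$ with probability at least $1-2\delta$.*

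The polynomial dependence on $A$, $d$ and $T$ cannot be improved, even for i.i.d. data.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A\ge3$, let $D,m,X_1,\dots,X_D$ be arbitrary, and let $T\ge CA^3d^{16}$. There are costs such that every algorithm with simultaneous observations has, on some i.i.d. instance,*

$$\mathbb E\operatorname{Reg}_T\ \ge\ \mathbb E\,\overline{\operatorname{Reg}}_T\ \ge\ \frac{\sqrt{AdT}}{C\log^{7/2}(2d)}.$$

All proofs are in the supplementary material below.

## 4 Adversarial Bandits with Sequential Costly Observations

### 4.1 Problem Formalism

A physician can often wait for one result before ordering the next test. A *sequential policy* assigns to each partial state either a new observation or a final action, and it makes at most $m$ observations. It is therefore a decision tree. Both notions of regret now compare with the best such tree.

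For i.i.d. data, Atan and van der Schaar (2016) prove the bound

$$O\Big(\big(m\sqrt{D\max_iX_i}+\sqrt A\big)\sqrt{\Psi_{\rm tot}T\log(T/\delta)}\Big).$$

The game-tree bounds allow an adversary, but they count a partial state once for every order in which it can be observed.

### 4.2 Sequential Ellipsoidal Observation Selection (Seq-EOS)

Now all $N=A\Psi_{\rm tot}$ pairs $(\psi,a)$ are leaves, and $\mathcal K$ is the convex hull of the leaf vectors of trees. Seq-EOS is Algorithm 1 with this $\mathcal K$ and with $\Gamma=m+1$ in (3). The derivation of (4) is unchanged.

The set $\mathcal K$ has a short description. Introduce $q(\psi,i)\ge0$ for every observation $i$ that is allowed at $\psi$. Require $\mu\ge0$ and

$$\sum_a\mu(\psi,a)+\sum_iq(\psi,i)=\sum_{i\in\operatorname{dom}(\psi)}q(\psi^{-i},i).$$

Here $\psi^{-i}$ is $\psi$ with observation $i$ erased, and the right side is $1$ for the empty state.

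Every tree gives a solution. Conversely, given a solution, choose a decision independently at each $\psi$, in proportion to the terms on the left (arbitrarily if they all vanish). A partial state occurs at most once in a tree. By induction on $|\operatorname{dom}(\psi)|$, the right side is therefore the probability that $\psi$ occurs in the random tree. The tree has mean leaf vector $\mu$.

### 4.3 Regret Bounds of the Seq-EOS

**Theorem 3.** *For every $0<\delta<1$ and every adaptive environment, with probability at least $1-\delta$,*

$$\operatorname{Reg}_T^{\text{Seq-EOS}}\le100(m+1)R_T.$$

*In the i.i.d. model, $\overline{\operatorname{Reg}}_T\le101(m+1)R_T$ with probability at least $1-2\delta$.*

Since $m\le\log_2d$, this bound is again $\tilde O(\sqrt{AdT})$.

**Theorem 4.** *Under the conditions of Theorem 2, there are costs such that every algorithm with sequential observations has, in some adaptive environment,*

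$$\mathbb E\operatorname{Reg}_T\ge\frac1C\sqrt{\frac{AdT}{m+1}}.$$

*If all $X_i=2$, the same bound holds for $\mathbb E\,\overline{\operatorname{Reg}}_T$ on an i.i.d. instance. Both statements also hold for simultaneous observations.*

## 5 Illustrative Results

The table compares the simultaneous guarantees. Each entry is the squared regret bound divided by $T$, without constants and logarithms.

| Guarantee | Environment | Binary tests, $m\le D/3$ | $X_i=X$, $m=D$ |
|---|---|---|---|
| Sim-OOS, (1) | i.i.d. | $\big(A+\binom Dm\big)2^m\binom Dm$ | $(A+2^D)(X+1)^D$ |
| Balanced FTRL, (2) | adversarial | $A\,2^m\binom Dm$ | $A(X+1)^D$ |
| Sim-EOS, Theorem 1 | adversarial | $A\binom Dm$ | $AX^D$ |
| Lower bound, Theorem 2 | i.i.d. | $A\binom Dm$ | $AX^D$ |

With binary tests, the rate is that of an ordinary bandit with one arm for each pair of a test panel and a treatment. Tailoring the treatment to the $2^m$ possible results costs only logarithmic factors. By Theorem 3, so does choosing the tests adaptively.

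Theorem 1 has larger logarithmic factors than (1) and (2). When $d$ and $\Psi_{\rm tot}$ are comparable, for example when all $X_i\ge m$, it does not improve on (2). In that regime Theorem 2 shows that (2) is already nearly optimal.

## 6 Conclusions

Up to logarithmic factors, the minimax regret with costly observations is $\sqrt{AdT}$. This holds against adaptive adversaries under both protocols, and for i.i.d. data under the simultaneous protocol. Our lower bounds assume $A\ge3$ and a polynomially large horizon. We leave open the exact logarithmic factors, and whether the i.i.d. sequential problem with non-binary observations admits a better rate.

# Supplementary Material

## A Proofs of Theorems 1 and 3

Let $\mu_t,w_t$ be the values of $\mu,w$ used for play in round $t$, and let $w_0$ be the initial weights. By (4), $\sum_ew_0(e)\le1$. Also $n\le N$, $\Lambda_\delta\ge\Lambda>1$ and $\kappa<1$.

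**Lemma 1.** *Let $u,\mu\in\mathcal K_0$, let $g\ge-w$ coordinatewise, and let $\mu^+=\operatorname{Step}_w(\mu,g)$. Then*

$$\mathsf B_w(u,\mu^+)\le\mathsf B_w(u,\mu)+\langle u-\mu,g\rangle+\sum_e\frac{\mu(e)g(e)^2}{w(e)}.$$

*Proof.* This is the standard mirror descent inequality. First-order optimality gives

$$\langle\mu^+-u,g\rangle\le\mathsf B_w(u,\mu)-\mathsf B_w(u,\mu^+)-\mathsf B_w(\mu^+,\mu).$$

Maximizing over each coordinate of $\mu^+$ separately gives

$$\langle\mu-\mu^+,g\rangle-\mathsf B_w(\mu^+,\mu)\le\sum_ew(e)\mu(e)\Big(\exp\Big(-\frac{g(e)}{w(e)}\Big)-1+\frac{g(e)}{w(e)}\Big).$$

Add the two inequalities and use $\exp(-z)-1+z\le z^2$ for $z\ge-1$. ∎

**Lemma 2 (enlargements).** *An enlargement from $(\mu,w)$ to $(\mu^+,w+h)$ satisfies, for every $u\in\mathcal K_0$,*

$$\mathsf B_{w+h}(u,\mu^+)\le\mathsf B_w(u,\mu)-(b-\Lambda)\langle u,h\rangle+3.$$

*There are at most $108n\Lambda\Lambda_\delta$ enlargements in total, and $w_T\le\exp(12n\Lambda)\,w_0$.*

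*Proof.* The new weight is $\sqrt{w(e)^2+\kappa(x_e^\top v)^2}$. Since $v^\top M^{-1}v=1$, Cauchy–Schwarz gives $|x_e^\top v|\le w(e)$. Therefore

$$0\le h(e)\le\frac{\kappa(x_e^\top v)^2}{2w(e)}\le\frac{w(e)}b,\qquad\langle\mu,h\rangle\le\frac\kappa2\,v^\top Vv\le\frac1b.\tag{5}$$

Since $u(e)/\mu(e)\le NT$, changing the weights adds

$$\mathsf B_h(u,\mu)\le\Lambda\langle u,h\rangle+\langle\mu,h\rangle\le\Lambda\langle u,h\rangle+1$$

to the divergence. By (5), Lemma 1 applies with weights $w+h$ and $g=-bh$. The step adds at most $-b\langle u,h\rangle+2b\langle\mu,h\rangle\le-b\langle u,h\rangle+2$. This proves the inequality.

Each enlargement multiplies $\det M$ by $1+\kappa$. By (5) and $\mu(e)\ge1/(NT)$, it increases $\sum_ew(e)$ by at most $\kappa NT/2$. By (4), $\operatorname{tr}M=\sum_ew(e)^2$. After $J$ enlargements we thus have

$$(1+\kappa)^J=\det(N^2M)\le(N^2\operatorname{tr}M)^n\le\big(N(1+J\kappa NT/2)\big)^{2n}.$$

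Put $z=J\kappa/n$. Using $\log(1+\kappa)\ge\kappa/2$ and $n\le N$,

$$z\le4\log(N^3T)+4\log(1+z/2)\le4\log(N^3T)+z/2+3.$$

Hence $z\le8\log(N^3T)+6\le24\Lambda$, which is the claimed bound on $J$. In particular, every while-loop terminates. Finally, (5) gives $w_T\le(1+\kappa/2)^Jw_0\le\exp(12n\Lambda)w_0$. ∎

Let $\mathbb E_t$ denote expectation given the past and $(\phi_t,r_t)$.

**Lemma 3 (estimates).** *In every round,*

$$\mathbb E_t\hat\ell_t=\ell_t,\qquad\langle\mu_t,\hat\ell_t\rangle=y_t,\qquad|\hat\ell_t(e)|\le3w_t(e),\qquad\sum_e\frac{\mu_t(e)\hat\ell_t(e)^2}{w_t(e)}\le2.$$

*Proof.* We omit the index $t$ on $\mu$ and $w$. A leaf consistent with $\phi_t$ is reached with probability $\mu(e)$, and $\ell_t$ vanishes on all other leaves. Hence $\mathbb E_ty_t=\langle\mu,\ell_t\rangle$ and

$$\mathbb E_t\frac{y_tx_{e_t}}{w(e_t)}=\sum_e\frac{\mu(e)\ell_t(e)x_e}{w(e)}=V\vartheta_t.$$

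So $\tilde\ell_t$ is unbiased, and the term added to it has mean zero. This proves the first claim. The second follows from the definition.

When the while-loop ends, $V\succeq M^{-1}$, so $x_e^\top V^{-1}x_e\le w(e)^2$ for all $e$. Cauchy–Schwarz then gives $|\tilde\ell_t(e)|\le w(e)$.

Consider the inner product $(f,f')=\sum_e\mu(e)f(e)f'(e)/w(e)$. It satisfies $(f,w)=\langle\mu,f\rangle$, and

$$(\tilde\ell_t,\tilde\ell_t)=y_t^2\,\frac{x_{e_t}^\top V^{-1}x_{e_t}}{w(e_t)^2}\le1,\qquad S:=(w,w)=\operatorname{tr}(MV)\ge n\ge1.$$

The vector $\hat\ell_t$ is the component of $\tilde\ell_t$ orthogonal to $w$, plus $y_tw/S$. Hence $(\hat\ell_t,\hat\ell_t)\le1+1/S\le2$. Finally $|\langle\mu,\tilde\ell_t\rangle|\le\sqrt S$, so

$$|\hat\ell_t(e)|\le w(e)\big(1+(1+\sqrt S)/S\big)\le3w(e).\qquad∎$$

The next lemma takes a union bound over leaves. This is why the number of policies never enters the regret.

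**Lemma 4 (deviations).** *With probability at least $1-\delta$, every leaf satisfies*

$$\sum_{t=1}^Tg_t(e)\le\eta\sum_{t=1}^T\ell_t(e)+8\Lambda_\delta w_T(e).$$

*Proof.* Fix $e$ and $W=2^jw_0(e)$ with $0\le j\le\lceil18n\Lambda\rceil$. Put $z_t=\eta\hat\ell_t(e)/W$. The event $w_t(e)\le W$ is determined by the past, and on it $|z_t|\le1/2$. For such $z$ we have $\exp(z-z^2)\le1+z$. By unbiasedness,

$$\exp\Big(\sum_{s\le t}\mathbf 1[w_s(e)\le W]\big(z_s-z_s^2-\eta\ell_s(e)/W\big)\Big)$$

is a supermartingale. There are at most $20Nn\Lambda\le(NT)^4$ pairs $(e,j)$. By Markov's inequality, with probability at least $1-\delta$ all the exponents at time $T$ are at most $4\Lambda_\delta$.

By Lemma 2, some $W$ in the grid satisfies $w_T(e)\le W\le2w_T(e)$. The weights never decrease, so for this $W$ all indicators equal one and $g_t(e)\le W(z_t-z_t^2)$. Multiplying the bound on the exponent by $W$ proves the lemma. ∎

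**Completing the proofs.** Fix any policy $\pi$, and put $u=(1-1/T)\pi+\mu_0/T$. Lemma 3 gives

$$|g_t|\le\tfrac32\eta|\hat\ell_t|\le w_t,\qquad\langle\mu_t,g_t\rangle\ge\eta y_t-2\eta^2.$$

By Lemmas 1 and 3, the update in round $t$ therefore increases $\mathsf B_w(u,\mu)$ by at most $\langle u,g_t\rangle-\eta y_t+7\eta^2$.

Sum this over all rounds, and add Lemma 2 for all $J$ enlargements. The final divergence is nonnegative, and the increments $h$ sum to $w_T-w_0$. Also $\mathsf B_{w_0}(u,\mu_0)\le\Lambda+1$ and $\langle u,w_0\rangle\le1$. We obtain

$$\eta\sum_ty_t\le\sum_t\langle u,g_t\rangle-(b-\Lambda)\langle u,w_T\rangle+7\eta^2T+3J+b+1.$$

Since $b-\Lambda\ge8\Lambda_\delta$, the negative term absorbs the deviation in Lemma 4. Moreover $\sum_t\langle u,\ell_t\rangle\le\sum_t\langle\pi,\ell_t\rangle+1$. On the event of Lemma 4, simultaneously for all $\pi$,

$$\sum_t\big(y_t-\langle\pi,\ell_t\rangle\big)\le1+7\eta T+\frac{334\,n\Lambda\Lambda_\delta}\eta.$$

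Let $R=\sqrt{nT\Lambda\Lambda_\delta}\le R_T$. If $\eta<1/6$, the right side is at most $100R$. Otherwise $T\le42R$, and the left side is at most $T$. Multiplying by $\Gamma$ gives $\operatorname{Reg}_T\le100\,\Gamma R_T$.

In the i.i.d. model, the gains of an optimal policy are independent and lie in an interval of length $\Gamma$. By Hoeffding's inequality, $\overline{\operatorname{Reg}}_T\le\operatorname{Reg}_T+\Gamma\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$. Both theorems follow. ∎

## B Proofs of Theorems 2 and 4

We first build instances in which sharing information between observation sets is too expensive to be useful. We then prove lower bounds for an idealized problem in which no sharing is possible.

### B.1 The instances

Let $d_k=\sum_{|I|=k}n_I$, and choose $k\in\{1,\dots,m\}$ to maximize it. Since $d_0=1\le d_1$, we have $d_k\ge d/(m+1)$. A *cell* is a clean partial state with exactly $k$ observations, so there are $d_k$ cells. Every observation costs $c=1/(2^{k+2}+2)$.

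Each round draws a hidden fair bit $H$. Given $H$, the coordinates of $\phi$ are independent. Each is $0$ with probability $H/2$, and is otherwise uniform on its nonzero states. A cell with domain $I$ therefore has probability

$$p(\psi)=p_*/n_I,\qquad p_*=(1+2^{-k})/2.$$

Under either protocol, every policy ends in a cell with probability at most $p_*$.

Action $A$ pays $H$. The other $A'=A-1\ge2$ actions are called *regular*. Given parameters $\theta(\psi,a)$, regular action $a$ pays a Bernoulli reward with mean $\frac12+\sum_{\text{cells }\psi}\theta(\psi,a)f_\psi$, where

$$f_\psi=(2^k+1)\,H\prod_{i\in\operatorname{dom}(\psi)}\Big(\mathbf 1[\phi[i]=\psi[i]]-\frac{\mathbf 1[\phi[i]=0]}{X_i-1}\Big).$$

Given $H=1$, the factors are independent and have mean zero. Given a clean partial state with $j$ observations, $H=1$ has probability $1/(2^j+1)$. Hence, for any two cells,

$$\mathbb E[f_\psi\mid\phi\sim\psi']=\mathbf 1[\psi=\psi'].$$

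Call a leaf with a regular action *good* if its partial state is a cell, and *bad* otherwise. A good leaf $e$ has conditional mean reward $\frac12+\theta(e)$. We set $\theta(e)=0$ on all other leaves, and write $p(e)$ for the probability of the partial state of $e$. Every regular reward mean is within $2d^2\|\theta\|_\infty$ of $\frac12$.

A *canonical* policy observes a fixed set of size $k$. It plays action $A$ if it sees a zero, and otherwise plays a regular action that may depend on the cell. Under the sequential protocol, it observes in increasing order and stops at the first zero. Canonical policies have no bad leaves.

**Lemma 5.** *Let $\theta=0$ and $\Delta=1/(16d^2)$. Under either protocol, all canonical policies have the same mean gain $\rho_0$. Every policy has mean gain at most $\rho_0-\Delta\Pr(\text{it reaches a bad leaf})$.*

*Proof.* After a zero is seen, action $A$ earns $1$ and a regular action earns $\frac12$. At a clean state, regular actions earn $\frac12$ and action $A$ earns no more.

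Under the simultaneous protocol, the best gain with $j$ observations is $\frac12+\frac14(1-2^{-j})-cj$. Its increment from $j$ to $j+1$ is $2^{-j-3}-c$. Since $2\le2^k\le d$, this increment is at least $\Delta$ for $j<k$ and at most $-\Delta$ for $j\ge k$. So any size other than $k$ loses at least $\Delta$. At size $k$, reaching a bad leaf loses $\frac12$.

Under the sequential protocol, consider a clean state with $j$ observations. Making one more observation and then acting optimally changes the gain by $1/(4(2^j+1))-c$. This is again at least $\Delta$ for $j<k$ and at most $-\Delta$ for $j\ge k$. By backward induction, canonical policies are optimal.

A path to a bad leaf either stops at a clean state with $j<k$, continues from a cell, or takes a regular action after a zero. Each such decision loses at least $\Delta$ against the optimal value of its state. The shortfall of a policy is the expected sum of these losses along its path. ∎

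Let a random seed, drawn before play, determine a canonical policy $\pi^\circ$. Let the parameters $\theta_t$ of round $t$ depend on the seed and on $e_1,\dots,e_{t-1}$. Define

$$Y=\sum_{t=1}^T\Big(\sum_{e\in\pi^\circ}p(e)\theta_t(e)-\theta_t(e_t)\Big).$$

The *idealized* interaction is the same as the real one, except that rewards at bad leaves are fair coins.

**Lemma 6.** *If $\|\theta_t\|_\infty\le\sqrt{Ad/T}$ for all $t$, and $T\ge2^{12}Ad^9$, then*

$$\mathbb E\operatorname{Reg}_T\ge\mathbb E^{\rm ideal}Y-2^{10}A^2d^8.$$

*If $\theta_t=\theta$ depends on the seed alone, the same bound holds for $\mathbb E\,\overline{\operatorname{Reg}}_T$.*

*Proof.* Put $\alpha=\sqrt{Ad/T}$ and $\varrho=2d^2\alpha\le\Delta/2$. In particular, all reward means lie in $[0,1]$. Let $\nu$ be the expected number of visits to bad leaves in the real interaction.

The conditional mean gain of $\pi^\circ$ in round $t$ is $\rho_0+\sum_{e\in\pi^\circ}p(e)\theta_t(e)$. The perturbation adds at most $\varrho$ to the mean reward at a bad leaf. By Lemma 5, either expected regret is therefore at least $\mathbb EY+\Delta\nu/2$.

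Compare the real and idealized laws of the seed and the observed history. We have $\operatorname{KL}(\operatorname{Ber}(\frac12+x)\,\|\operatorname{Ber}(\frac12))\le4x^2$, so the chain rule bounds the divergence by $4\varrho^2\nu$. Since $|Y|\le2\alpha T$, Pinsker's inequality gives

$$\mathbb EY\ge\mathbb E^{\rm ideal}Y-4\alpha T\varrho\sqrt{2\nu}.$$

Finally, for every $\nu\ge0$,

$$\frac{\Delta\nu}2-4\alpha T\varrho\sqrt{2\nu}\ge-\frac{16\alpha^2T^2\varrho^2}\Delta=-2^{10}A^2d^8.\qquad∎$$

All constructions below satisfy $\|\theta_t\|_\infty\le\sqrt{Ad/T}$. The lower bounds we seek are at least an absolute constant times $\sqrt{AT}$. For $T\ge CA^3d^{16}$ with $C$ large, the subtracted term thus costs at most a factor of two. Averaging over the seed then gives a single hard environment. It remains to bound $\mathbb E^{\rm ideal}Y$, and **all probabilities below refer to the idealized interaction**.

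### B.2 Proof of Theorem 4

Both arguments in this subsection apply to either protocol.

**An i.i.d. bound.** Group the good leaves by their domain and action. There are $G=A'\binom Dk\ge2$ groups. Under $\theta=0$, some group $(I,a)$ has at most $p_*T/G$ expected visits. Set $\theta=\epsilon=\frac1{16}\sqrt{G/T}$ on this group and zero elsewhere. Let $\pi^\circ$ observe $I$ and play $a$ in every cell.

The divergence from the law under $\theta=0$ to the new law is at most $4\epsilon^2T/G$. By Pinsker's inequality, the group now has at most $p_*T/2+\sqrt2\,T/16$ expected visits. Since $p_*\ge\frac12$,

$$\mathbb EY\ge\frac{\epsilon T}8=\frac1{128}\sqrt{A'\binom DkT}.\tag{6}$$

For binary observations $\binom Dk=d_k\ge d/(m+1)$, which proves the i.i.d. statement.

**An adaptive bound.** There are $N'=A'd_k$ good leaves. Put $Q=\lceil16T/N'\rceil\le17T/N'$ and $\epsilon=1/(500\sqrt Q)$. Give each good leaf an independent uniform sign $\sigma_e$, and set

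$$\theta_t(e)=\epsilon\,\sigma_e\,\mathbf 1[e\text{ has fewer than }Q\text{ visits before round }t].$$

Changing $\sigma_e$ changes the law of at most $Q$ observed rewards, each by a divergence of at most $18\epsilon^2$. The two laws of the history are therefore within $3\epsilon\sqrt Q$ in total variation. If $T_e$ is the number of visits to $e$, then

$$\mathbb E\sum_t\theta_t(e_t)=\epsilon\sum_e\mathbb E\big[\sigma_e\min(T_e,Q)\big]\le\epsilon N'\cdot\frac Q2\cdot\frac3{500}\le\frac{\epsilon T}{16}.$$

To define $\pi^\circ$, draw a set $I$ of size $k$ with probability $n_I/d_k$. For each cell $\psi$, draw a uniform ordered pair $(a,a')$ of distinct regular actions. Play $a$ if $\sigma_{(\psi,a)}=1$, and $a'$ otherwise. The chosen sign has mean $\frac12$.

The draws of $I$ and of the pairs are independent of the interaction. At most $T/Q\le N'/16$ good leaves ever receive $Q$ visits. For a uniformly random cell, the probability that one of its two drawn leaves is among these is thus at most $\frac18$. Averaging over $I$ gives each cell the weight $p_*/d_k$, so

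$$\mathbb E\sum_{e\in\pi^\circ}p(e)\theta_t(e)\ge p_*\epsilon\Big(\frac12-\frac18\Big)\ge\frac{3\epsilon}{16}.$$

Hence $\mathbb EY\ge\epsilon T/8=\Omega(\sqrt{Ad_kT})$. ∎

### B.3 Proof of Theorem 2

An i.i.d. environment cannot switch off a leaf that is sampled heavily. Instead we use two priors that have different optimal values but produce almost the same data.

**Lemma 7.** *Let $K,Q\ge1$ be integers, $L=4K^2$, and $\epsilon=\frac1{12}\sqrt{A'/(L^3Q)}$. Suppose $L\epsilon\le\frac14$. There are priors $\Pi_0,\Pi_1$ on $\theta\in[-L\epsilon,\epsilon]^{A'}$, both supported on $\{\max_a\theta_a\ge0\}$, with the following properties.*

1. *The values $v_j=\mathbb E_{\Pi_j}\max_a\theta_a$ satisfy $v_1-v_0\ge\epsilon/4$.*
2. *Consider any adaptive strategy that makes at most $Q$ pulls of Bernoulli arms with means $\frac12+\theta_a$. Its laws of history under the two priors are within $2^{1-K}$ in total variation.*

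*Proof.* We first define a law of $\theta$ for each $s\in[0,1]$, and put $v(s)=\mathbb E\max_a\theta_a/\epsilon$.

- If $A'<4L$, set $\theta_1=\epsilon(1-Ls)$ and all other coordinates to zero. Then $v(s)=(1-Ls)_+$.
- If $A'\ge4L$, let the coordinates be independent, equal to $\epsilon$ with probability $Ls/A'$ and to zero otherwise. Then $v(s)=1-(1-Ls/A')^{A'}$.

In both cases $0\le v\le1$ and $|v(1/L)-v(0)|>0.6$.

Suppose that a polynomial $P$ of degree at most $K$ were within $\frac18$ of $v$ on $[0,1]$. Markov's polynomial inequality states that $\|P'\|_\infty\le2K^2\|P\|_\infty$ on this interval. Applied to $P-\frac12$, it gives $|P(1/L)-P(0)|\le\frac5{16}<0.6-\frac14$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates all such polynomials and integrates $v$ to at least $\frac18$. Twice its positive part and twice its negative part are probability measures. They have equal moments up to order $K$, and their integrals of $v$ differ by at least $\frac14$. Mixing over $s$ with these two measures defines $\Pi_1$ and $\Pi_0$, and proves property 1.

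For property 2, fix the internal randomness of the strategy. Let $\mathbb E_\circ$ refer to fair coins, and encode the rewards as $\xi_t=\pm1$. Given $s$, the likelihood ratio $R(s)$ of the history against fair coins is a polynomial in $s$. We claim that

$$\mathbb E_\circ|R(z)|\le\exp(1)\qquad\text{for complex }z\text{ with }|z|=2.\tag{7}$$

In the first case, $R(z)=\prod_{t:a_t=1}(1+2\epsilon(1-Lz)\xi_t)$. Each factor has conditional mean square modulus at most $1+36L^2\epsilon^2$. Hence $\mathbb E_\circ|R(z)|^2\le\exp(36L^2\epsilon^2Q)\le\exp(1)$.

In the second case, $R(z)=\prod_a(1+\zeta(\lambda_a-1))$, where $\zeta=Lz/A'$ and $\lambda_a=\prod_{t:a_t=a}(1+2\epsilon\xi_t)$. Here $|\zeta|\le\frac12$. For $\lambda>0$, define

$$F(\lambda)=1+(\operatorname{Re}\zeta)(\lambda-1)+8|\zeta|(\lambda-1-\log\lambda).$$

For real $x>-1$ we have

$$|1+\zeta x|-1-(\operatorname{Re}\zeta)x\le\min\big\{\tfrac12|\zeta x|^2,\,2|\zeta x|\big\},\qquad x-\log(1+x)\ge\tfrac14\min\{x^2,|x|\}.$$

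These inequalities give $F(\lambda)\ge|1+\zeta(\lambda-1)|$ and $F(\lambda)\ge\frac12$. A pull of arm $a$ increases $F(\lambda_a)$ in conditional mean by

$$-4|\zeta|\log(1-4\epsilon^2)\le32|\zeta|\epsilon^2\le64|\zeta|\epsilon^2F(\lambda_a),$$

and leaves the other factors unchanged. Since $F(1)=1$, we get $\mathbb E_\circ\prod_aF(\lambda_a)\le\exp(64|\zeta|\epsilon^2Q)\le\exp(1)$. This proves (7).

Write $R(s)=\sum_jR_js^j$. Cauchy's formula and (7) give $\mathbb E_\circ|R_j|\le\exp(1)2^{-j}$. The moments of the two mixing measures agree up to order $K$, and the others differ by at most one. The total variation distance is therefore at most $\frac12\sum_{j>K}\exp(1)2^{-j}\le2^{1-K}$. ∎

**Sets with few cells.** Put $n_0=2^{11}\log(2d)$. Let $\mathcal J$ be the family of sets of size $k$ with $n_I\ge n_0$, and let $d'=\sum_{I\in\mathcal J}n_I$. If $d'<d_k/2$, then $\binom Dk\ge d_k/(2n_0)$. Since $m+1\le\log_2(2d)$, inequality (6) then proves the theorem. From now on assume $d'\ge d_k/2$.

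**Two environments.** Apply Lemma 7 with $Q=\lceil256T/d'\rceil\le257T/d'$ and $K=\lceil C_1\log(2d)\rceil$. Choose the absolute constant $C_1$ so large that $\tau=d\,2^{1-K}$ satisfies

$$202\,L^{3/2}\sqrt\tau\le\tfrac1{64}.\tag{8}$$

These choices give

$$\epsilon T\ge\tfrac1{200}\sqrt{A'd'T/L^3}.\tag{9}$$

Under $\mathbb P_0$, each cell with domain in $\mathcal J$ draws $\theta(\psi,\cdot)$ independently from $\Pi_0$, and all other parameters are zero. Let $T_I$ count the rounds in which the selected observation set is $I$. Some $I\in\mathcal J$ has $\mathbb E_0T_I\le Tn_I/d'$; fix this set.

Under $\mathbb P_1$, the cells of $I$ use $\Pi_1$ instead. Let $\pi^\circ$ observe $I$ and play the best regular action in each cell. Then

$$\mathbb E_1Y=Tp_*v_1-\mathbb E_1\sum_t\theta(e_t).\tag{10}$$

**The histories are close.** Let $\varsigma$ be the first round in which some cell of $I$ receives its $Q$-th visit, or $T$ if there is no such round. Change the priors of the cells of $I$ one at a time. For each change, the algorithm and the rest of the environment, stopped at $\varsigma$, form a strategy with at most $Q$ pulls in that cell. By Lemma 7, the histories up to $\varsigma$ under $\mathbb P_0$ and $\mathbb P_1$ are within $\tau$ in total variation.

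Markov's inequality gives $\mathbb P_0(T_I>Qn_I/2)\le\frac1{128}$. In the first $\lfloor Qn_I/2\rfloor$ selections of $I$, the number of visits to a given cell is dominated by a binomial variable of mean at most $Q/2$. Chernoff's bound therefore yields

$$\mathbb P_1(\varsigma<T)\le\tfrac1{128}+d\exp(-Q/6)+\tau\le\tfrac1{64}.\tag{11}$$

**The gain under $\mathbb P_0$.** Define

$$Z=\sum_{t\le\varsigma}\big(r_t(a_t)-\tfrac12\big)\mathbf 1[e_t\text{ is good}].$$

This is a function of the stopped history, and $\mathbb E_jZ=\mathbb E_j\sum_{t\le\varsigma}\theta(e_t)$ for $j=0,1$.

For $I'\in\mathcal J$, let $U_{I'}\ge0$ be $p_*$ times the average of $\max_a\theta(\psi,a)$ over the cells of $I'$. Because observations are simultaneous, the mean of $\theta(e_t)$ given $\theta$ and the past is at most $\max_{I'}U_{I'}$. Under $\mathbb P_0$, each average has at least $n_0$ independent terms in $[0,\epsilon]$, each with mean $v_0$. Since $|\mathcal J|\le d$, Hoeffding's lemma gives

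$$\mathbb E_0Z\le T\,\mathbb E_0\max_{I'}U_{I'}\le T\Big(p_*v_0+\epsilon\sqrt{\frac{\log d}{2n_0}}\Big)\le T\Big(p_*v_0+\frac\epsilon{64}\Big).\tag{12}$$

**The gain under $\mathbb P_1$.** Given $\theta$, the variable $Z$ is a martingale of variance at most $T/4$ plus a term of absolute value at most $L\epsilon T$. By (9), for $j=0,1$,

$$(\mathbb E_jZ^2)^{1/2}\le\sqrt T/2+L\epsilon T\le101\,L^{3/2}\epsilon T.$$

Cauchy–Schwarz and (8) now give

$$|\mathbb E_1Z-\mathbb E_0Z|\le\sqrt{2\tau}\,\big(\mathbb E_0Z^2+\mathbb E_1Z^2\big)^{1/2}\le\frac{\epsilon T}{64}.$$

Each round after $\varsigma$ has $\theta(e_t)\le\epsilon$. Together with (11) and (12), this shows that

$$\mathbb E_1\sum_t\theta(e_t)\le T\Big(p_*v_0+\frac{3\epsilon}{64}\Big).$$

Since $p_*(v_1-v_0)\ge\epsilon/8$, equation (10) gives $\mathbb E_1Y\ge\epsilon T/16$. Finally, $L=O(\log^2(2d))$ and $d'\ge d/(2\log_2(2d))$. By (9),

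$$\mathbb E_1Y=\Omega\Big(\frac{\sqrt{AdT}}{\log^{7/2}(2d)}\Big).$$

Lemma 6 and averaging over $\theta$ give an i.i.d. instance on which $\mathbb E\,\overline{\operatorname{Reg}}_T$ is at least of this order. On that instance $\mathbb E\operatorname{Reg}_T\ge\mathbb E\,\overline{\operatorname{Reg}}_T$, because an expected maximum is at least the maximum of the expectations. ∎
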